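# How Many Markov Chains Are Needed to Estimate a Family of Bayes Factors? A Sharp Answer When the Marginal Likelihood Is Zero-Free

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider hierarchical models with $K$ random effects and a hyperparameter of fixed dimension $p$. All Bayes factors over a box of hyperparameter values are to be estimated to fixed relative accuracy, and the likelihood is seen only through posterior draws made at $J$ of these values. We assume a regular analytic family of priors, and a marginal likelihood that grows at most exponentially in $K$ and has no zeros in a known product of complex ellipses around the box. For every $p$, as $K$ and $J$ tend to infinity, we determine the minimax number of draws on the logarithmic scale, allowing the $J$ values to be chosen adaptively. A polynomial number of draws suffices if and only if $J$ is at least of order $(\log K)^p$. The exponent of $K$ is then an integer, except possibly at explicit thresholds where it jumps. With fewer chains, the logarithm of the number of draws is asymptotic to an explicit multiple of $(\log K)^2/J^{1/p}$. By contrast, estimates that attach nonnegative weights to draws from $J$ prespecified values need $J$ of order at least $(K/\log K)^{p/2}$ to have polynomial worst-case cost. Under a Laplace-type condition on the data, we show that the upper bound applies to stationary runs of the Gibbs sampler of Doss and Hobert for $t$-distributed random effects.

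*Key words and phrases:* Empirical Bayes, Hermite interpolation, importance sampling, minimax lower bound, skeleton points

## 1 Introduction

A standard model for combining the results of $K$ studies is

$$\text{conditional on } \theta_i, \qquad Y_i \overset{\text{ind}}{\sim} \mathcal N(\theta_i,\sigma_i^2), \quad i=1,\dots,K, \tag{1.1a}$$

$$\text{conditional on } \mu,\lambda_\theta, \qquad \theta_i \overset{\text{iid}}{\sim} t_d(\mu,\lambda_\theta^{-1}), \quad i=1,\dots,K, \tag{1.1b}$$

with independent normal and gamma priors on $\mu$ and $\lambda_\theta$. Doss and Hobert (2010) argued that one should choose $d$ by examining the whole marginal likelihood curve.

To state their problem in general, let $x$ be the vector of unobserved variables, $\rho_h$ its prior density under the hyperparameter $h\in\mathbb R^p$, and $\ell$ the likelihood. Let $m(h)=\int\ell\rho_h$ be the marginal likelihood and $\pi_h=\ell\rho_h/m(h)$ the posterior. We want the Bayes factors $m(h)/m(h_0)$ for all $h$ in a box. From a Markov chain $x_1,\dots,x_n$ with invariant density $\pi_{h_1}$, Doss and Hobert estimate $m(h)/m(h_1)$ by

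$$\hat B(h,h_1)=\frac1n\sum_{l=1}^n\frac{\rho_h(x_l)}{\rho_{h_1}(x_l)}. \tag{1.2}$$

They prove that their sampler is geometrically ergodic, and so obtain a central limit theorem for (1.2).

That theorem does not control the size of the variance, which is typically exponential in $K|h-h_1|^2$. The usual remedy is to run chains at several *skeleton points* $h_1,\dots,h_J$ and reweight the pooled output (Geyer 1994; Kong et al. 2003; Doss 2010; Buta and Doss 2011; Papaspiliopoulos et al. 2026). One must then decide how many chains to run, where to put them, and how long to run them. Reweighting relies on overlap between posteriors, and at polynomial cost it needs about $K^{p/2}$ chains in the worst case (Proposition 1).

Here we answer the three design questions, to first order on the logarithmic scale, without restricting the form of the estimate. Our main assumption is that $m$ has no complex zeros in a fixed neighborhood of the box, which is the Yang and Lee (1952) criterion for absence of a phase transition. The neighborhood is a product of ellipses, with sizes $\omega_1,\dots,\omega_p$ defined in Section 2. Put

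$$N_K=\frac{(\log K)^p}{p!\,\omega_1\cdots\omega_p},\qquad D_r=\binom{r+p}{p}-1. \tag{1.3}$$

About $N_K$ coefficients are needed to describe $\log m$. A run of length about $K^r$ determines the $D_r$ partial derivatives of $\log m$ of orders $1$ to $r$ at one point. Theorem 1 says that, under the regularity conditions of Section 2 and as $J\to\infty$, comparing these two counts gives the right answer. The minimax number of draws is about $K^r$, where $r$ is the least integer with $JD_r>N_K$.

For example, let $p=2$. The cost is $K^{1+o(1)}$ when $J/N_K$ has a limit above $1/2$. It is $K^{2+o(1)}$ when the limit is in $(1/5,1/2)$, and $K^{3+o(1)}$ when it is in $(1/9,1/5)$. In every fixed dimension, order $(\log K)^p$ chains and $K^{1+o(1)}$ draws give the whole surface.

The closest complexity results that we know of concern one-parameter exponential families with no limit on $J$. There the number of draws needed is, up to logarithmic factors, proportional to the range of $\log m$ (Kolmogorov 2018; Harris and Kolmogorov 2020; see also Guo et al. 2026). This corresponds to the first step of our staircase for $p=1$. Chatterjee and Diaconis (2018) determine the cost of importance sampling.

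Several of our ingredients are known. Integrating estimated first derivatives is path sampling (Gelman and Meng 1998), and higher derivatives were used by Hummer and Szabo (1996) and Friel et al. (2014). Low-degree approximation of the logarithm of a zero-free function is the method of Barvinok (2016). Demanet and Townsend (2019) study least squares recovery of analytic functions from noisy values. Two further things are needed for a sharp result. One is a stable multivariate design that wastes almost none of its $JD_r$ equations. The other is a family of genuine likelihoods showing that the draws contain essentially no usable information beyond those equations.

Section 2 gives the assumptions, the main theorem and the estimate. Section 3 proves the two bounds. Section 4 verifies the assumptions for model (1.1) and its Gibbs sampler, and Section 5 discusses the scope of the results.

## 2 Models and an Estimation Algorithm

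### 2.1 Models With a Zero-Free Marginal Likelihood

After an affine change of variables, the box is $I=[-1,1]^p$ and $h_0=0$. Fix $\omega=(\omega_1,\dots,\omega_p)$ with positive entries. Let $\Omega_i\subset\mathbb C$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $e^{\omega_i}$, and let $\Omega=\Omega(\omega)=\prod_i\Omega_i$. We write $T_j$ for the Chebyshev polynomials and $T_\alpha(z)=\prod_iT_{\alpha_i}(z_i)$, so that $|T_\alpha|\le e^{\omega\cdot\alpha}$ on $\Omega$.

Fix also $A>0$ and an accuracy $\epsilon>0$. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $K$, $J$, the order $r$, or the likelihood. Our first assumption concerns the priors.

**(A1)** For real $h\in\Omega$, $\rho_h(x)=\exp L(h,x)$ is a probability density. For each $x$, the real function $L(\cdot,x)$ extends analytically to $\Omega$, and its second partial derivatives there are bounded by $AK$.

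Taylor's formula gives

$$|\rho_z(x)|\le \exp(CK|\operatorname{Im}z|^2)\,\rho_{\operatorname{Re}z}(x),\qquad z\in\Omega. \tag{2.1}$$

Hence $E_zu=\int u\rho_z$ is analytic in $\Omega$ for every bounded $u$. Let $\mathcal L_K$ be the class of bounded likelihoods $\ell\ge0$ for which $m(z)=E_z\ell$ satisfies the following.

**(A2)** $m$ has no zeros in $\Omega$, and $m(h)\le e^{AK}m(0)$ for all real $h\in\Omega$.

For $\ell\in\mathcal L_K$, the log Bayes factor $\psi=\log\{m/m(0)\}$ is analytic, with $\psi(0)=0$ and $\operatorname{Re}\psi\le CK$. Map $\Omega$ conformally to a polydisc and apply the Borel–Carathéodory inequality on discs through the origin. This gives

$$\sup_\Gamma|\psi|\le C_\Gamma K\qquad\text{for each compact }\Gamma\subset\Omega. \tag{2.2}$$

The lower bounds also require that the random effects identify $h$.

**(A3)** There are functions $\xi_1,\dots,\xi_K$ of $x$ that are iid under $\rho_h$, with a law that does not depend on $K$. For each $\delta>0$ there are $k$ and a bounded $\mathbb R^p$-valued statistic $u(\xi_1,\dots,\xi_k)$ with $|E_zu-z|\le\delta$ on $\Omega$.

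If $\xi_l\sim\mathcal N_p(h,\mathrm{Id})$, then (A3) holds for every $\omega$, by truncating $\xi_1$. More generally, it holds for all small enough $\omega$ whenever some bounded $\mathbb R^p$-valued statistic of $\xi_1$ has a mean that is injective on $I$, with nonsingular Jacobian. Indeed, the inverse of the mean is then analytic near a real compact set. Such a set is polynomially convex, so by the Oka–Weil theorem the inverse is a uniform limit of real polynomials on a neighborhood of it. A polynomial in means is itself the mean of a bounded function of finitely many $\xi_l$'s.

A *$J$-chain procedure with $n$ draws* operates in $n$ rounds. In each round it chooses $h\in I$, possibly at random and using the past, and receives a fresh draw of the whole vector $x$ from $\pi_h$. It may use at most $J$ distinct values of $h$. It knows the priors, and learns about $\ell$ only through the draws, as in Kong et al. (2003). Let $n^*(K,J)$ be the least $n$ for which some such procedure returns $\hat\psi$ with

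$$\Pr\Big(\sup_I|\hat\psi-\psi|\le\epsilon\Big)\ge\frac23\qquad\text{for every }\ell\in\mathcal L_K. \tag{2.3}$$

For $s>0$ define $r_K(s)=\min\{r\ge1: JD_r\ge sN_K\}$.

**Theorem 1** *Assume (A1) and (A3), let $J=J_K\to\infty$, and fix $\delta\in(0,1)$. For all large $K$,*

$$(1-\delta)\,r_K(1-\delta)\;\le\;\frac{\log n^*(K,J)}{\log K}\;\le\; r_K(1+\delta)+\delta. \tag{2.4}$$

*In particular:*

*(i) If $N_K/J$ converges to a point of $(D_{r-1},D_r)$, then $n^*(K,J)=K^{r+o(1)}$. If $N_K/J\to0$, this holds with $r=1$.*

*(ii) If $J=o((\log K)^p)$, then $\log n^*(K,J)\sim(\log K)^2/(J\omega_1\cdots\omega_p)^{1/p}$.*

*(iii) $n^*(K,J)$ is bounded by a power of $K$ if and only if $\liminf J/(\log K)^p>0$.*

Statements (i)–(iii) follow from (2.4) and the relation $D_r\sim r^p/p!$. The two halves of (2.4) follow from Theorems 2 and 3 below. The upper bound uses a prespecified skeleton and allows dependent draws.

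### 2.2 Derivatives From Markov Chain Output and the Estimate

We say that a run $x_1,\dots,x_n$ at $h$ has *effective size* at least $n_e$ if

$$E\Big|\frac1n\sum_{l=1}^nf(x_l)-\int f\pi_h\Big|^2\le\frac{\|f\|_{L^4(\pi_h)}^2}{n_e}\qquad\text{for all }f\in L^4(\pi_h). \tag{2.5}$$

Independent draws have effective size at least $n$. Write $f_{[\beta]}=\partial^\beta f/\beta!$ for Taylor coefficients. For $\beta\neq 0$, let $\hat c_\beta(h)$ be the coefficient of order $\beta$ of $z\mapsto\log\hat B(z,h)$ at $z=h$.

**Lemma 1** *Assume (A1), (A2) and (2.5), with $h\in I$ and $K$ large. For $0<s\le1/2$, with probability at least $1-C/(n_es^2)$,*

$$|\hat c_\beta(h)-\psi_{[\beta]}(h)|\le2s\,(2\sqrt K)^{|\beta|}\qquad\text{for all }\beta\ne0.$$

**Proof** For $|z-h|_\infty\le4K^{-1/2}$ put $v_z=\rho_zm(h)/\{\rho_hm(z)\}$, so that $\int v_z\pi_h=1$. By (A1) and (2.2),

$$\log v_z(x)=(z-h)\cdot\{\nabla L(h,x)-\nabla\psi(h)\}+O(1),$$

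uniformly in $x$, and the vector in braces is real. For $|z-h|_\infty\le K^{-1/2}$ it follows that $|v_z|^4\le Cv_{h'}$, where $h'=h+4\operatorname{Re}(z-h)$. Hence $\|v_z\|_{L^4(\pi_h)}\le C$.

The analytic function $e(z)=n^{-1}\sum_lv_z(x_l)-1$ therefore satisfies $E|e(z)|^2\le C/n_e$ on this polydisc. By Cauchy's formula, $E\sup|e|^2\le C/n_e$, where the supremum is over the polydisc of half the radius. When $\sup|e|\le s$, we have $\log\hat B(z,h)=\psi(z)-\psi(h)+\log\{1+e(z)\}$ there, and the last term is at most $2s$ in modulus. Cauchy's estimates finish the proof. $\square$

Let $\mathcal P_t$ be the real span of the monomials $h^\alpha$ with $\omega\cdot\alpha\le t$. Its dimension is asymptotic to $t^p/(p!\,\omega_1\cdots\omega_p)$. Given a skeleton $H\subset I$ and an order $r$, our estimate is the least squares fit

$$\hat\psi=\operatorname*{arg\,min}_{f\in\mathcal P_t,\ f(0)=0}\ \sum_{h\in H}\ \sum_{1\le|\beta|\le r}\{f_{[\beta]}(h)-\hat c_\beta(h)\}^2. \tag{2.6}$$

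It uses (1.2) only at the point where each chain was run, so the posteriors need not overlap.

## 3 Upper and Lower Bounds on the Number of Draws

### 3.1 Choice of the Skeleton and the Upper Bound

Put $\|f\|_{H,r}=\max\{|f_{[\beta]}(h)|:h\in H,\ 1\le|\beta|\le r\}$. We need a skeleton for which this seminorm controls $f-f(0)$ on $\mathcal P_t$, with barely more equations than unknowns.

The first lemma deals with uniqueness. It is an elementary relative of the asymptotic interpolation theorem of Alexander and Hirschowitz (2000). Their theorem includes the function values among the data, and these are not available to us.

**Lemma 2** *For $k,r\ge1$ there is a set $S\subset I$ with*

$$|S|\le\binom{k+p}{p}\Big/D_r+r\binom{k+p-1}{p-1}$$

*such that every polynomial $f$ of total degree at most $k$ with $\|f\|_{S,r}=0$ is constant.*

**Proof** Let $V$ be a space of polynomials of degree at most $k$, with $\dim V>r\binom{k+p-1}{p-1}$. We claim that for some $h\in I$ the map $f\mapsto(\partial^\beta f(h))_{1\le|\beta|\le r}$ takes $V$ onto $\mathbb R^{D_r}$.

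Suppose not. The matrix of this map has polynomial entries and rank less than $D_r$ throughout $I$, so its rows are dependent over the field of rational functions. Thus all $f\in V$ satisfy one equation $\sum_\beta a_\beta\partial^\beta f=0$ with polynomial coefficients, of some order $r'\in[1,r]$. Choose affine coordinates in which the coefficient $a$ of $\partial_1^{r'}$ is nonzero at the origin.

Suppose that $f=h_1^jg\in V$, where $j\ge r'$ and $g$ is not divisible by $h_1$. The coefficient of $h_1^{j-r'}$ in the equation is a nonzero multiple of $(ag)|_{h_1=0}$, which is not identically zero. This is impossible. Hence $f\in V$ is determined by the restrictions of $f,\partial_1f,\dots,\partial_1^{r'-1}f$ to $h_1=0$. This gives $\dim V\le r\binom{k+p-1}{p-1}$ and proves the claim.

Now start with the polynomials of degree at most $k$ that vanish at $0$. While the claim applies, add the point it provides to $S$ and replace $V$ by the kernel, whose dimension is smaller by $D_r$. After that, each new point can be chosen to lower the dimension by at least one, since a nonzero element of $V$ has a nonzero gradient somewhere in $I$. $\square$

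The next lemma supplies stability. Its skeleton is a Chebyshev grid in which, for small $r$, each point is replaced by a small copy of $S$. Letting interpolation points collide is a familiar device in algebraic geometry (e.g. Évain 1999).

**Lemma 3** *For each $\delta>0$ there is $C$ such that, whenever $r\ge1$ and $t\ge Cr$, some $H\subset I$ satisfies*

$$|H|D_r\le\frac{(1+\delta)\,t^p}{p!\,\omega_1\cdots\omega_p}\qquad\text{and}\qquad\sup_I|f-f(0)|\le C^rt^C\|f\|_{H,r}\quad(f\in\mathcal P_t).$$

**Proof** *The grid.* For an integer $k$ with $1\le k\le t$, let $\nu_i=\lfloor t/(k\omega_i)\rfloor+1$, and let $G$ be the product of the zero sets of $T_{\nu_1},\dots,T_{\nu_p}$. Then $|G|\sim(t/k)^p/(\omega_1\cdots\omega_p)$ as $t/k\to\infty$. We first show that

$$\sup_I|f-f(0)|\le C^kt^C\|f\|_{G,k},\qquad f\in\mathcal P_t. \tag{3.1}$$

It suffices to bound each first partial derivative $g$ of $f$ on $I$. Repeated division gives

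$$g(h)=\sum_\gamma g_\gamma(h)\prod_iT_{\nu_i}(h_i)^{\gamma_i},$$

where $g_\gamma$ has degree less than $\nu_i$ in $h_i$. Only indices with $\sum_i\nu_i\omega_i\gamma_i\le t$ occur, and these have $|\gamma|\le k-1$.

For $u\in\mathbb C^p$ with $|u|_\infty\le1/2$, the solutions of $T_{\nu_i}(z_i)=u_i$, $i\le p$, form a grid $\{z^j(u)\}$. In one coordinate a solution is $z=\cos\vartheta$ with $|\operatorname{Im}\vartheta|\le C/\nu$, and

$$|T_\nu'(z)|=\nu|1-u^2|^{1/2}/|\sin\vartheta|\ge c\nu.$$

So the solutions are simple, bounded, and analytic in $u$. Also $|T_\nu'|\le C\nu^2$ on the filled ellipse $\{\cos\vartheta:|\operatorname{Im}\vartheta|\le C/\nu\}$. The Lagrange polynomial $\{T_\nu(h)-u\}/\{T_\nu'(z)(h-z)\}$ is therefore at most $C\nu$ in modulus on $[-1,1]$. Writing $l_j(h;u)$ for the products of these polynomials, interpolation on the grid gives

$$\sum_\gamma g_\gamma(h)u^\gamma=\sum_jl_j(h;u)\,g(z^j(u)).$$

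In the $j$th term on the right, replace $g$ by its Taylor polynomial of order $k-1$ at $z^j(0)\in G$. This does not change the Taylor coefficients in $u$ of order at most $k-1$. For $h\in I$, the new sum is bounded by $C^kt^C\|f\|_{G,k}$. Cauchy's estimates in $u$ give a bound of the same form for each $g_\gamma(h)$. Summing over $\gamma$ proves (3.1).

*Large $r$.* There is $r_0$ such that $D_r\le(1+\delta/2)r^p/p!$ for $r\ge r_0$. For these $r$, take $k=r$ and $H=G$.

*Small $r$.* If $r<r_0$, fix $k\ge r$ so large that Lemma 2 gives $|S|\le(1+\delta/2)k^p/(p!D_r)$. Let $H=G+sS$, where $s=t^{-C_1}$ and $C_1$ is a large constant. This set has the required size. It lies in $I$ because $G$ is at distance at least $c/t^2$ from the boundary.

Let $M=\sup_I|f-f(0)|$. By Markov's inequality for polynomials, the derivatives of $f$ of order $k+1$ are at most $Ct^{2k+2}M$ on $I$. For $z\in G$, consider the Taylor polynomial of order $k$ at $0$ of the function $v\mapsto f(z+sv)$. Its seminorm $\|\cdot\|_{S,r}$ is at most $\|f\|_{H,r}+Cs^{k+1}t^{2k+2}M$. By Lemma 2, this seminorm is a norm on the fixed space of polynomials of degree at most $k$ modulo constants. Therefore

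$$\|f\|_{G,k}\le Cs^{-k}\|f\|_{H,r}+Cs\,t^{2k+2}M.$$

Insert this in (3.1). For large $C_1$ the term containing $M$ is at most $M/2$, and the lemma follows. $\square$

**Theorem 2** *Assume (A1), let $J\to\infty$, fix $\delta\in(0,1)$, and put $r=r_K(1+\delta)$. There are a degree $t$, a skeleton $H$ with $|H|\le\min\{J,2N_K\}$, and a number $n_e=K^{r+o(1)}$ with the following property. If the run at each point of $H$ has effective size at least $n_e$, then (2.6) satisfies $\sup_I|\hat\psi-\psi|\le\epsilon$ with probability tending to one, uniformly over $\mathcal L_K$.*

**Proof** Since $J\to\infty$, we have $r=o(\log K)$, and so $C^r=K^{o(1)}$. Choose $a>0$ with $(1+a)^{p+1}\le1+\delta$, and put $t=(1+a)\log K$. Lemma 3, with $a$ in place of $\delta$, gives $H$ with $|H|D_r\le(1+\delta)N_K\le JD_r$.

Choose $b>0$ with $(1-3b)(1+a)>1$. By (2.2), applied on the closure of $\Omega((1-b)\omega)$, the coefficient of $T_\alpha$ in the Chebyshev series of $\psi$ is at most $CKe^{-(1-b)\omega\cdot\alpha}$ in modulus. Let $\psi_t$ be the part of the series with $\omega\cdot\alpha\le t$, shifted to vanish at $0$. On $\Omega(b\omega)$,

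$$|\psi-\psi_t|\le CKe^{-(1-3b)t}\le CK^{-c},$$

and Cauchy's estimates give $\|\psi-\psi_t\|_{H,r}\le C^rK^{-c}$.

Least squares is an orthogonal projection in a space of dimension $|H|D_r=K^{o(1)}$. By Lemma 1, with probability at least $1-C|H|/(n_es^2)$,

$$\|\hat\psi-\psi_t\|_{H,r}\le K^{o(1)}\big(K^{-c}+sK^{r/2}\big).$$

By Lemma 3, a bound of the same form holds for $\sup_I|\hat\psi-\psi|$. It is below $\epsilon$ for a suitable $s=K^{-r/2-o(1)}$. Take $n_e=|H|s^{-2}\log K$. $\square$

### 3.2 The Lower Bound

**Theorem 3** *Assume (A1) and (A3), and fix $\delta\in(0,1)$. For all large $K$, and all $J\ge1$ and $r\ge0$ with $JD_r\le(1-\delta)N_K$,*

$$n^*(K,J)\ge K^{(1-\delta)(r+1)}.$$

Taking $r=r_K(1-\delta)-1$ gives the left side of (2.4). The proof realizes a large space of polynomials, up to negligible error, as log Bayes factors. The difficulty is to keep the likelihoods nonnegative without losing the constants $\omega_i$. For this we move the problem to the closed unit disc $\overline{\mathbb D}$.

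**Lemma 4** *Assume (A1) and (A3), and let $\gamma>0$. There are $k$, statistics $X_i(\xi_1,\dots,\xi_k)\in[-1,1]$, and real polynomials $\chi_i$, $i\le p$, such that $w_i(z)=E_zX_i$ satisfies*

$$w_i(\Omega)\subset\overline{\mathbb D},\qquad\chi_i(\overline{\mathbb D})\subset\Omega_i,\qquad|\chi_i(w_i(h))-h_i|\le\gamma\quad(h\in I).$$

**Proof** Let $\phi:\overline\Omega_i\to\overline{\mathbb D}$ be the conformal homeomorphism with $\phi(0)=0$ and $\phi'(0)>0$. It commutes with conjugation. Take for $\chi_i$ a Taylor polynomial of high order of $w\mapsto\phi^{-1}(sw)$, with $s<1$ close to $1$. Then $\chi_i(\overline{\mathbb D})\subset\Omega_i$, and $\chi_i\circ\phi$ is within $\gamma/2$ of the identity on $[-1,1]$.

Shrinking the statistic in (A3) slightly, we obtain a real statistic $u$, with values in some interval $[-M,M]$, whose mean $E_zu$ lies in $\Omega_i$ and is as close as we wish to $z_i$ on $\Omega$. Extend $\phi$ by $\pm1$ along the real axis to the set $\overline\Omega_i\cup[-M,M]$. This compact set has connected complement, and the extension is continuous on it and analytic in its interior. By Mergelyan's theorem, the extension is a uniform limit of polynomials. After symmetrizing and shrinking, we obtain a real polynomial $q$ that is as close as we wish to $\phi$ and has $|q|<1$ on this set.

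Let $X_i$ be the U-statistic with mean $q(E_zu)$, formed from $k'$ independent copies of $u$. It differs from the value of $q$ at their average by $O(1/k')$, uniformly. So $X_i\in[-1,1]$ for large $k'$. The three properties follow. $\square$

**Proof of Theorem 3** Note that $r\le C\log K$. Choose $a\in(0,1/20)$ with $(1-20a)^p>1-\delta$, which implies $20a<\delta$. Choose $\gamma\in(0,1)$ so small that $\tilde T_\alpha(v)=T_\alpha(v/(1-\gamma))$ is bounded by $e^{(1+a)\omega\cdot\alpha}$ on $\Omega$, and by $e^{a\omega\cdot\alpha/2}$ at complex points within distance $2\gamma$ of $I$. Distances are in the maximum norm.

Let $V$ be the real span of the $\tilde T_\alpha$ with $0<\omega\cdot\alpha\le(1-20a)\log K$, with the Euclidean norm on coefficients. For large $K$,

$$JD_r<\dim V\le N_K.$$

Let $\mathcal B=\{F\in V:\|F\|\le(\log K)^p\}$. Each $F\in\mathcal B$ is bounded by $K^{1-18a}$ on $\Omega$, and by $K^a$ within distance $2\gamma$ of $I$.

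Apply Lemma 4, and write $w=(w_i)$ and $\chi=(\chi_i)$, the latter acting coordinatewise. From disjoint blocks of the $\xi$'s, form independent copies $X_{il}$ of the $X_i$, for $i\le p$ and $l\le K'=\lfloor K/(pk)\rfloor$.

*Step 1: The likelihoods.* For $F\in\mathcal B$ put

$$f=F\circ\chi,\qquad R=\lceil10K^{1-18a}\rceil,\qquad P_F=\sum_{j=0}^Rf^j/j!.$$

The polynomial $P_F$ has degree at most $CR\log K\le K^{1-17a}$. Wherever $|f|\le R/10$, the inequality $R!\ge(R/e)^R$ gives

$$|P_Fe^{-f}-1|\le2^{-R}. \tag{3.2}$$

In particular, $P_F$ has no zeros on $\overline{\mathbb D}^p$.

Let $\ell_F$ be the polarization of $P_F$. This is the unique polynomial in the $X_{il}$ that is affine in each variable, is symmetric in $X_{i1},\dots,X_{iK'}$ for each $i$, and equals $P_F(v)$ when all $X_{il}=v_i$.

The Grace–Walsh–Szegő theorem (Rahman and Schmeisser 2002, ch. 3) states that any value taken by a symmetric multiaffine polynomial with all arguments in a closed disc is also taken with all arguments equal to a single point of that disc. Applying it to one group of variables at a time shows that $\ell_F$ does not vanish on $[-1,1]^{pK'}$. It is real there and positive at the origin. So $\ell_F$ is a bounded positive likelihood.

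By independence, its marginal likelihood is $P_F(w(z))$. Thus (3.2) shows that $\ell_F\in\mathcal L_K$, and that with $Q=\chi\circ w$ its log Bayes factor is

$$\psi_F(h)=F(Q(h))-F(Q(0))+O(2^{-R}). \tag{3.3}$$

*Step 2: What one draw reveals.* Fix $h\in I$ and put $v^0=w(h)$. Suppose that $F,F^*\in\mathcal B$, and that $F\circ\chi$ and $F^*\circ\chi$ have the same derivatives of orders $1$ to $r$ at $v^0$. Let $g$ and $g^*$ be the densities, relative to $\rho_h$, of the two posteriors at $h$. We claim that

$$E_h\big(\sqrt g-\sqrt{g^*}\big)^2\le K^{-(1-7a)(r+1)}. \tag{3.4}$$

On a polydisc of fixed radius about $v^0$ we have $|f|\le K^a$. Hence $|f-f(v^0)|\le1$ on the polydisc of radius $K^{-2a}$, and there $P_F/P_F(v^0)=\exp\{f-f(v^0)\}+O(2^{-R})$. Let $A_\beta$ be the Taylor coefficients of $P_F/P_F(v^0)$ at $v^0$, and define $A_\beta^*$ likewise. Then

$$|A_\beta|,|A_\beta^*|\le3K^{2a|\beta|},\qquad\text{and}\qquad|A_\beta-A_\beta^*|\le C2^{-R}K^{2a|\beta|}\ \text{ if }|\beta|\le r.$$

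Writing $e_b$ for the elementary symmetric polynomials, uniqueness of the polarization gives

$$g=\sum_\beta A_\beta U_\beta,\qquad U_\beta=\prod_i\binom{K'}{\beta_i}^{-1}e_{\beta_i}(X_{i1}-v_i^0,\dots,X_{iK'}-v_i^0).$$

The arguments are independent and centered under $\rho_h$, with variance at most one. So

$$E_hU_\beta^2\le\prod_i\binom{K'}{\beta_i}^{-1}\le(|\beta|/K')^{|\beta|}.$$

There are at most $p^b$ indices with $|\beta|=b$. The numbers $s_b=(pK^{2a}\sqrt{b/K'})^b$ satisfy $s_{b+1}\le s_b/2$ for $1\le b\le K^{1-17a}$. Therefore, in $L^2(\rho_h)$,

$$\|g\|,\|g^*\|\le2,\qquad\|g-g^*\|\le C(2^{-R}+s_{r+1})\le K^{-(1/2-3a)(r+1)}. \tag{3.5}$$

To pass to Hellinger distance we need a lower bound on $g$. Let $\mathcal E$ be the event that $|\sum_l(X_{il}-v_i^0)|\le K'K^{-8a}$ for all $i$. By Hoeffding's inequality, $\Pr_h(\mathcal E^c)\le2p\exp(-cK^{1-16a})$.

For real $y_l\in[-2,2]$ and complex $\zeta$, the inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ gives

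$$\Big|\prod_{l\le K'}(1+\zeta y_l)\Big|\le\exp\Big(|\zeta|\,\Big|\sum_ly_l\Big|+2|\zeta|^2K'\Big).$$

Take $y_l=X_{il}-v_i^0$ and $|\zeta|=bK^{8a}/K'$, where $1\le b\le K^{1-17a}$. On $\mathcal E$ the exponent is at most $2b$. Cauchy's estimate for the coefficient of $\zeta^b$ then gives $|U_\beta|\le(e^2K^{-8a})^{|\beta|}$. Hence, on $\mathcal E$,

$$|g-1|\le3\sum_{b\ge1}(pe^2K^{-6a})^b\le1/2.$$

The left side of (3.4) is thus at most $2\|g-g^*\|^2+4\Pr_h(\mathcal E^c)^{1/2}$, and (3.5) proves the claim.

*Step 3: Reduction to linear measurements.* Consider any $J$-chain procedure with $n\le K^{(1-\delta)(r+1)}$ draws. The derivatives in Step 2 are $D_r$ linear functionals of $F$. Let $\Pi_h$ be the orthogonal projection of $V$ onto the orthogonal complement of their common kernel.

Define a modified experiment in which each draw requested at $h$ uses the likelihood $\ell_{\Pi_hF}$ in place of $\ell_F$. If $\Pi_hF\notin\mathcal B$, it uses the constant likelihood. For $F\in\mathcal B$, (3.4) applies with $F^*=\Pi_hF$, whatever the history. Lower bounds on conditional Hellinger affinities multiply over the rounds. So the two experiments differ in total variation by at most

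$$\big\{nK^{-(1-7a)(r+1)}\big\}^{1/2}\to0.$$

The modified experiment can be simulated from the values of at most $JD_r$ adaptively chosen linear functionals of $F$.

*Step 4: An unobserved direction.* We finish with the standard Gaussian argument for adaptive linear information (Traub et al. 1988). Give $F$ independent $\mathcal N(0,\sigma^2)$ coefficients, with $\sigma=8\epsilon\,2^{p/2}$. Then $\Pr(F\in\mathcal B)\to1$.

Condition successively on the measurements and on the simulator's randomness. The component of $F$ in the common kernel of the chosen functionals keeps its centered normal law. Since $\dim V>JD_r$, this kernel contains a unit vector $F_0$. Conditioning on all other components, we may write $F=F_1+\sigma ZF_0$, where $F_0$, $F_1$ and the output $\hat\psi$ are fixed and $Z$ is standard normal.

Since $|Q(h)-h|_\infty\le\gamma$ on $I$, Brouwer's theorem, applied to $h\mapsto v+h-Q(h)$, shows that $Q(I)$ contains every $v\in(1-\gamma)I$. The $\tilde T_\alpha$ are orthogonal under the product arcsine law on this smaller box, and have squared norms at least $2^{-p}$. Hence

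$$\sup_I|F_0(Q(h))-F_0(Q(0))|\ge2^{-p/2}.$$

The event that $\hat\psi$ is within $2\epsilon$ of $F\circ Q-F(Q(0))$ on $I$ therefore confines $Z$ to an interval of length $1/2$. Its probability is less than $1/3$. By (3.3) and Step 3, the procedure fails (2.3) for some $\ell_F$ with $F\in\mathcal B$. $\square$

### 3.3 Reweighting and the Role of the Zeros

Call an estimate a *reweighting estimate* if $\exp\hat\psi(h)=\sum_{l\le n}W_l\rho_h(x_l)$, where the weights $W_l\ge0$ may depend on all the draws but not on $h$. This covers (1.2) and the usual multiple-chain versions of it without control variates.

**Proposition 1** *Assume (A1) and (A3), and let a skeleton $H$ of $J$ points be prespecified. Then (2.3) requires $\log n\ge cKJ^{-2/p}-C$ in each of the following cases:*

*(a) the estimate is a reweighting estimate;*

*(b) the estimate is arbitrary, but the absence of zeros is dropped from (A2).*

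**Proof** By comparing volumes, some $h^*\in I$ is at distance at least $\Delta=cJ^{-1/p}$ from $H\cup\{0\}$. Take $u$ from (A3) with $\delta$ small. Cauchy's estimates give $|E_hu-E_{h^*}u|\ge|h-h^*|/2$ on $I$. Let $\mathcal E$ be the event that the average of $u$ over $\lfloor K/k\rfloor$ disjoint blocks is within $\Delta/4$ of $E_{h^*}u$. By Hoeffding's inequality, $\Pr_{h^*}(\mathcal E^c)$ and $\Pr_h(\mathcal E)$, $h\in H\cup\{0\}$, are at most $\alpha=C\exp(-cKJ^{-2/p})$. We may assume that $\alpha$ is small.

For (a), take $\ell\equiv1$, so that $\psi=0$. For $h\in H$ we have $\int\sqrt{\rho_h\rho_{h^*}}\le2\sqrt\alpha$. By Markov's inequality, except with probability $Cn^{3/2}\sqrt\alpha$, every draw satisfies $\rho_{h^*}(x_l)\le e^{-2\epsilon}\rho_h(x_l)/(2n)$, where $h$ is the point at which it was made. In that case, $\hat\psi\le\epsilon$ on $H$ implies $\exp\hat\psi(h^*)\le e^{-\epsilon}/2$. So (2.3) forces $n^{3/2}\sqrt\alpha\ge c$.

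For (b), compare $\ell\equiv1$ with $\ell=1+e^{3\epsilon}1_{\mathcal E}$. Their log Bayes factors at $h^*$ differ by more than $2\epsilon$. Their posteriors at each $h\in H$ differ by at most $e^{3\epsilon}\alpha$ in total variation. So $ne^{3\epsilon}\alpha\ge1/3$. $\square$

## 4 Illustration: The Model With t-Distributed Random Effects

Return to (1.1), with $x=(\theta,\eta)$ and $\eta=(\mu,\lambda_\theta)$. The hyperparameter $d$ ranges over $[d_-,d_+]\subset(0,\infty)$, which we identify with $I$. Let $p_i(d,\eta)$ be the density of $Y_i$ at its observed value $y_i$, with $\theta_i$ integrated out, and put $q(d,\eta)=K^{-1}\sum_i\log p_i(d,\eta)$. We impose a condition of the kind usual for Laplace's method.

**(B)** The $\sigma_i$ are bounded away from $0$ and $\infty$, and $K^{-1}\sum_i\log(1+|y_i|)$ is bounded. There are $c>0$, a compact set $\Gamma\subset\mathbb R\times(0,\infty)$, and a compact interval $I'\subset(0,\infty)$ containing $[d_-,d_+]$ in its interior, such that for large $K$ each $d\in I'$ has a point $\eta_d\in\Gamma$ with

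$$q(d,\eta)\le q(d,\eta_d)-c\min\{1,|\eta-\eta_d|^2\}\qquad\text{for all }\eta.$$

For data generated from the model with a common $\sigma_i$, Wald's consistency argument and nonsingularity of the Fisher information give (B) almost surely on a small enough interval about the true $d$.

Doss and Hobert write $\theta_i\sim\mathcal N(\mu,\lambda_\theta^{-1}\lambda_i^{-1})$, with $\lambda_i\overset{\text{iid}}\sim\text{Gam}(d/2,d/2)$. Their Gibbs sampler updates the three blocks $\lambda=(\lambda_i)$, $\lambda_\theta$ and $(\theta,\mu)$ in turn.

**Theorem 4** *Under (B), there are $\omega>0$ and $A$ for which (A1)–(A3) hold for all large $K$. A stationary run of length $n$ of the Gibbs sampler, at any $d\in[d_-,d_+]$, has effective size at least $c\min\{n,e^{cK}\}$.*

*Consequently, if $J\to\infty$, $\delta\in(0,1)$ and $r=\lceil(1+\delta)\log K/(\omega J)\rceil$, then at most $J$ stationary runs, of total length $K^{r+o(1)}$, estimate the log Bayes factor to within $\epsilon$ on all of $[d_-,d_+]$, with probability tending to one.*

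**Proof** *The prior.* As a function of $z=d$, the log prior of $\theta_i$ is an analytic function of $z$ alone, plus $-\frac12(z+1)\log\{z+\lambda_\theta(\theta_i-\mu)^2\}$, plus a term free of $z$. Its second derivative is bounded on compact subsets of $\operatorname{Re}z>0$, uniformly in $x$. This gives (A1).

The variables $\xi_i=\lambda_\theta^{1/2}(\theta_i-\mu)$ are iid $t_d$. Their score for $d$ tends to $-\infty$ as $|\xi|\to\infty$, uniformly on $I'$. So for large $M$, the function $d\mapsto\Pr_d(|\xi_1|>M)$ has a negative derivative on $I'$. By the remark after (A3), that condition holds for small $\omega$.

*Absence of zeros.* Fix $d\in I'$, and let the complex point $(z,\eta)$ be within a small distance $s$ of $(d,\eta_d)$. The logarithm of the ratio of the two $t$ densities at $\theta_i$ is $(d-z)\log(1+|\theta_i|)+O(s)$, uniformly in $\theta_i$. Given $(y_i,d,\eta_d)$, the density of $\theta_i-y_i$ at $u$ is at most $C(1+|u|)^{d+1}e^{-cu^2}$, uniformly in $y_i$. Since $|\log(1+|\theta_i|)-\log(1+|y_i|)|\le\log(1+|\theta_i-y_i|)$, we obtain

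$$p_i(z,\eta)=p_i(d,\eta_d)(1+|y_i|)^{d-z}\{1+O(s)\}.$$

Also $c(1+|y_i|)^{-d-1}\le p_i(d,\eta_d)\le C$. Thus $q$ extends to a bounded analytic function on a ball of fixed radius about $(d,\eta_d)$, and its derivatives are bounded on a smaller ball. By (B), the real part of its Hessian in $\eta$ is at most $-c\,\mathrm{Id}$ on a ball of some fixed radius $3b$. Let $U=\eta_d+[-b,b]^2$.

Take $z=d+iv$ with $|v|$ small. By the implicit function theorem, $q(z,\cdot)$ has a critical point $\eta_z=\eta_d+O(|v|)$. Now $m(z)=\int\prod_ip_i(z,\eta)\,\pi_0(\eta)\,d\eta$, where the prior density $\pi_0$ is analytic and nonzero near $\Gamma$. By Cauchy's theorem in each coordinate, we may shift $U$ by $\eta_z-\eta_d$, at the price of integrals over sets within $C|v|$ of $\partial U$. By (B) and (2.1), these integrals and the integral over the complement of $U$ are together at most

$$C\exp[K\{q(d,\eta_d)-cb^2+C|v|\}]$$

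in modulus. On the shifted square, $\operatorname{Re}\{q(z,\eta_z+u)-q(z,\eta_z)\}\le-c|u|^2$, and third derivatives are bounded. Substituting $u=u'/\sqrt K$ shows that its contribution has modulus

$$\frac{2\pi}{K}\,\frac{|\pi_0(\eta_z)e^{Kq(z,\eta_z)}|}{|\det\nabla_\eta^2q(z,\eta_z)|^{1/2}}\{1+o(1)\}\ \ge\ \frac cK\exp[K\{q(d,\eta_d)-C|v|\}],$$

uniformly in $z$. This term dominates for $|v|\le v_0$, where $v_0>0$ does not depend on $K$. So $m(z)\ne0$ there, and (A2) holds for small $\omega$. Taking $v=0$ also gives $\pi_d(\eta\notin U)\le e^{-cK}$.

*The Markov chain.* This part is in the spirit of the dimension-free bounds of Ascolani and Zanella (2024). We use the following inequality. Suppose that the law of $S$ has Poincaré constant $C_1$, and that the conditional law of $T$ given $S=s$ has Fisher information at most $C_2\,\mathrm{Id}$ in $s$. Then

$$\operatorname{Var}f(S,T)\le2(1+C_1C_2)\{E\operatorname{Var}(f\,|\,S)+E\operatorname{Var}(f\,|\,T)\}. \tag{4.1}$$

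Indeed, for bounded $g=g(T)$ the Cauchy–Schwarz inequality gives $|\nabla E(g\,|\,S)|^2\le C_2\operatorname{Var}(g\,|\,S)$. So the maximal correlation $\varrho$ of $S$ and $T$ has $\varrho^2\le C_1C_2/(1+C_1C_2)$. On centered functions, the sum of the two conditional expectation operators has norm at most $1+\varrho$, which gives (4.1).

Condition the posterior on $\eta\in U$. The law of $\eta$ is then $cK$-strongly log-concave. The same is true of the law of $\mu$ given $\lambda_\theta$ and, by Prékopa's theorem, of the law of $\lambda_\theta$. Both have Poincaré constant at most $C/K$. (See Bakry et al. 2014, ch. 4, for the facts on Poincaré inequalities used here.) When the law of $S$ is log-concave, the Fisher information is at most the conditional mean of $-\partial_s^2$ of the log joint density. We apply (4.1) three times.

1. Take $S=\lambda_\theta$ and $T=(\theta,\lambda,\mu)$. The negative second derivative is $\{K/2+O(1)\}/\lambda_\theta^2$, so $C_2\le CK$.

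2. Given $\lambda_\theta$, take $S=\mu$ and $T=(\theta,\lambda)$. The negative second derivative is $O(1)+\lambda_\theta\sum_i\lambda_i$, and $E(\lambda_i\,|\,\theta,\eta)\le(d+1)/d$. Again $C_2\le CK$.

3. Given $\eta$, take $S=\theta$ and $T=\lambda$. The $\lambda_i$ are conditionally independent gamma variables with shape $(d+1)/2$ and rate $\{d+\lambda_\theta(\theta_i-\mu)^2\}/2$, so $C_2\le C$. The $\theta_i$ are independent, each with a normal density multiplied by the exponential of a $C$-Lipschitz function. By smoothing, that function is the sum of a bounded function and one with second derivative at most $1/(2\sigma_i^2)$. Bounded perturbation and tensorization give $C_1\le C$.

Let $P_1,P_2,P_3$ be the posterior conditional expectations given $(\theta,\eta)$, $(\theta,\lambda,\mu)$ and $(\lambda,\lambda_\theta)$, respectively. The three steps bound the variance by expected conditional variances given $(\theta,\lambda,\mu)$, $(\theta,\lambda,\lambda_\theta)$, $(\theta,\eta)$ and $(\lambda,\eta)$. Each of these is at most $\|f-P_jf\|_2^2/\pi_d(\eta\in U)$ for some $j$. Removing the conditioning on $U$ gives

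$$\operatorname{Var}f\le C\sum_{j=1}^3\|f-P_jf\|_2^2+Ce^{-cK}\|f\|_\infty^2.$$

The sampler has Markov operator $P=P_1P_2P_3$. The squared increments of the sequence $f,\ P_3f,\ P_2P_3f,\ Pf$ sum to $\operatorname{Var}f-\operatorname{Var}Pf$. By the triangle inequality, $\sum_j\|f-P_jf\|_2^2$ is at most six times this quantity. Iterating, we get

$$\operatorname{Var}P^lf\le\{(1-c)^l+Ce^{-cK}\}\|f\|_\infty^2.$$

Riesz–Thorin interpolation with the $L^2$ contraction shows that the lag-$l$ autocovariance of $f$ is at most $C(e^{-cl}+e^{-cK})\|f\|_4^2$ in modulus. Summing over lags gives the stated effective size. The last assertion follows from Theorem 2, since $K^{r+o(1)}=o(e^{cK})$. $\square$

## 5 Discussion

Skeleton points are usually chosen so that neighboring posteriors overlap. Proposition 1 shows that this is needed for reweighting, and also for any method that must allow for a phase transition between prespecified skeleton points. When zeros are excluded, Theorem 1 replaces overlap by the count $JD_r>N_K$. Adaptive placement of the chains does not improve on this count.

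The estimate (2.6) admits the same error assessment as (1.2). For fixed $K$ it is a polynomial in finitely many ergodic averages, and the functions averaged have moments of all orders, by the argument of Lemma 1. Independent geometrically ergodic runs therefore give a central limit theorem. It is centered at the fit to the exact derivatives, whose bias is bounded in the proof of Theorem 2.

The results have several limits. They are asymptotic in $K$, and the factors $K^{o(1)}$ may be large. The upper bound needs $J\to\infty$ and a known zero-free region, and Theorem 1 does not settle the exponent exactly at a threshold. The lower bound is a worst case over likelihoods seen only through posterior draws. It does not apply to methods that use the form of a particular likelihood, such as quadrature in (1.1). Theorem 4 assumes stationary runs and does not cover $d=\infty$. Finally, Doss and Hobert also consider a mixture of Dirichlet processes, for which $p=2$. We do not know whether its marginal likelihood has a zero-free neighborhood of fixed size as $K$ grows.

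## References

Alexander, J. and Hirschowitz, A. (2000). An asymptotic vanishing theorem for generic unions of multiple points. *Inventiones Mathematicae* **140** 303–325.

Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *The Annals of Statistics* **52** 869–894.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer, Cham.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer, Cham.

Buta, E. and Doss, H. (2011). Computational approaches for empirical Bayes methods and Bayesian sensitivity analysis. *The Annals of Statistics* **39** 2658–2685.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *The Annals of Applied Probability* **28** 1099–1135.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics* **19** 297–331.

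Doss, H. (2010). Estimation of large families of Bayes factors from Markov chain output. *Statistica Sinica* **20** 537–560.

Doss, H. and Hobert, J. P. (2010). Estimation of Bayes factors in a class of hierarchical random effects models using a geometrically ergodic MCMC algorithm. *Journal of Computational and Graphical Statistics* **19** 295–312.

Évain, L. (1999). La fonction de Hilbert de la réunion de $4^h$ gros points génériques de $\mathbb P^2$ de même multiplicité. *Journal of Algebraic Geometry* **8** 787–796.

Friel, N., Hurn, M. and Wyse, J. (2014). Improving power posterior estimation of statistical evidence. *Statistics and Computing* **24** 709–723.

Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: From importance sampling to bridge sampling to path sampling. *Statistical Science* **13** 163–185.

Geyer, C. J. (1994). Estimating normalizing constants and reweighting mixtures in Markov chain Monte Carlo. Tech. Rep. 568, School of Statistics, University of Minnesota.

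Guo, H., Liu, H., Yang, X., Yin, Y. and Zhang, Y. (2026). Optimal simulated annealing for partition function estimation. arXiv:2609.20337.

Harris, D. G. and Kolmogorov, V. (2020). Parameter estimation for Gibbs distributions. arXiv:2007.10824.

Hummer, G. and Szabo, A. (1996). Calculation of free-energy differences from computer simulations of initial and final states. *Journal of Chemical Physics* **105** 2004–2010.

Kolmogorov, V. (2018). A faster approximation algorithm for the Gibbs partition function. In *Proceedings of the 31st Conference on Learning Theory*. arXiv:1608.04223.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration (with discussion). *Journal of the Royal Statistical Society,* Series B **65** 585–618.

Papaspiliopoulos, O., Stumpf-Fétizon, T. and Weare, J. (2026). Functional estimation of the marginal likelihood. arXiv:2602.07148.

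Rahman, Q. I. and Schmeisser, G. (2002). *Analytic Theory of Polynomials*. Oxford University Press, Oxford.

Traub, J. F., Wasilkowski, G. W. and Woźniakowski, H. (1988). *Information-Based Complexity*. Academic Press, Boston.

Yang, C. N. and Lee, T. D. (1952). Statistical theory of equations of state and phase transitions. I. Theory of condensation. *Physical Review* **87** 404–409.
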